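# Global Efficiency of the Newton Method with Periodic Hessian Evaluation on Self-Concordant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Hessian evaluations are saved, far from the solution, when each Hessian serves for $p$ line searches. For a self-concordant function with initial optimality gap $\Delta$, the Shamanskii method with the Armijo rule is shown to reach accuracy $\epsilon$ with $O(1+[\Delta+\log\log(1/\epsilon)]/\log(p+1))$ Hessians. The logarithmic saving in the term $\Delta$ is the best possible. Suppose that the dimension is $n\ge2$, the initial Hessian is given, and each further Hessian costs $c\ge1$ function and gradient evaluations. Put $\bar c=\min\{c,n\}$. When $\Delta$ exceeds a constant multiple of $\log(\bar c+1)$, the optimal worst-case evaluation cost of reducing the gap to 1 is of exact order $\bar c\Delta/\log(\bar c+1)$. The lower bound holds for all deterministic and randomized methods. It is attained with a fixed period, using finite-difference Hessians when $c>n$.

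**Key Words.** Shamanskii method, periodic Hessian evaluation, self-concordant functions, line search, oracle complexity.

## 1. Introduction

Let $f:R^n\to R$ have gradient $g(x)$ and Hessian $H(x)$, and suppose that the problem

$$\min_{x\in R^n}f(x)$$

has a solution, with value $f^*$. Throughout, $f$ is self-concordant (Ref. 1). This means that $f$ is of class $C^3$, $H(x)$ is positive definite, and

$$|D^3f(x)[v,v,v]|\le2\|v\|_x^3,\qquad\text{where }\|v\|_x=(v^TH(x)v)^{1/2}.$$

We denote by $\Delta$ an upper bound on the initial gap $f(x_0)-f^*$.

The Shamanskii method (Refs. 2–3) keeps each Hessian for a period of $p$ steps. With a line search at every step, it reads

$$x_{k+1}=x_k-\alpha_kH(x_{ip})^{-1}g(x_k),\qquad ip\le k<(i+1)p.\tag{1}$$

Its local order per period is $p+1$. Near the solution, one period is therefore worth $\log_2(p+1)$ Newton steps.

Lampariello and Sciandrone (Ref. 4) proved the global convergence of this scheme for nonconvex functions, using modified Hessians and a cubic decrease test. Their proof draws stationarity from the steps with a fresh Hessian, and needs the other steps only to be short and not to increase $f$. Their experiments show that the other steps do useful work. On the Oren function with $n=400$, periods of 1, 3, and at most 10 steps lead to 29, 18, and 11 Hessians. Multiplied by $\log(p+1)$, these counts become about 20, 25, and 26. That function lies outside our class, but the figures suggest a question. Does the local exchange rate $\log(p+1)$ hold from an arbitrary starting point, and can any method obtain a better one?

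Global estimates for reused Hessians are known when the Hessian is Lipschitz continuous in a fixed norm. Doikov, Chayti, and Jaggi (Ref. 5) save a factor $\sqrt p$ by means of a regularization that grows with $p$. Improved methods and lower bounds are given in Refs. 6–8. These results do not apply to the unregularized, affine-invariant scheme (1) under self-concordance alone.

For self-concordant functions, the classical bound is $O(\Delta+\log\log(1/\epsilon))$ damped Newton steps (Ref. 1). Dvurechensky and Nesterov (Ref. 9) replace $\Delta$ by $\sqrt{\Delta\log(D\Delta)}$, where $D$ is the diameter of the initial level set in the norm $\|\cdot\|_{x_0}$. Since $D$ can be exponential in $\Delta$, this does not improve the bound in terms of $\Delta$ alone.

We show that the scheme (1), with the Armijo rule, divides the whole classical bound by $\log(p+1)$ (Proposition 2.4). The reason is that, within a period, the change in the Hessian is controlled by the decrease in $f$, however many steps are taken. We then show that, when $n\ge2$ and $\Delta$ is large enough, no method reduces the gap to 1 at a worst-case evaluation cost of smaller order than this scheme with a suitable period (Proposition 4.3). In particular, if only the initial Hessian is available and $\Delta$ exceeds a constant multiple of $\log n$, the optimal number of function and gradient evaluations is of order $n\Delta/\log n$. This is a global counterpart of the local efficiency of order $(\log n)/n$ studied by Brent (Ref. 10).

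Several devices in the lower bound are borrowed. Hiding a minimizer in a sequence of shrinking sets is classical (Ref. 11), as are the conic extension of a barrier and partial minimization (Refs. 1, 12). The behavior of Wishart matrices under adaptive queries was exploited in Ref. 13, and random matrices of different ranks were compared in Ref. 14. Our construction joins arbitrarily many linear systems into one self-concordant function, without increasing the dimension.

## 2. Global Estimates for the Shamanskii Method

Let $\lambda(x)=[g(x)^TH(x)^{-1}g(x)]^{1/2}$ be the Newton decrement. We use the following forms of standard inequalities (Ref. 12, Section 5.1; Ref. 9, Section 2.1), where $\rho=\|y-x\|_x$:

(a) $|D^3f(x)[u,v,v]|\le2\|u\|_x\|v\|_x^2$;

(b) if $\rho\le1/10$, then $(1-5\rho/2)H(x)\preceq H(y)\preceq(1+5\rho/2)H(x)$;

(c) if $\rho\le1/2$, then $f(y)\le f(x)+g(x)^T(y-x)+\rho^2$;

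(d) if $\lambda(x)\le1/2$, then $f(x)-f^*\le\lambda(x)^2$.

To cover finite differences, we allow an approximate Hessian in (1).

**Periodic Hessian Algorithm (Algorithm PH)**

Data. $x_0\in R^n$, an integer $p\ge1$, $\gamma\in(0,1/2)$, $\delta\in(0,1)$.

Step 0. Set $k=0$.

Step 1. If $k$ is a multiple of $p$, choose a symmetric matrix $B$ with

$$H(x_k)/2\preceq B\preceq2H(x_k).\tag{2}$$

Step 2. Set $d_k=-B^{-1}g(x_k)$. Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\ldots\}$ such that

$$f(x_k+\alpha d_k)\le f(x_k)+\gamma\alpha g(x_k)^Td_k.\tag{3}$$

Step 3. Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

The algorithm and the assumptions are invariant under linear changes of variables. When studying one period, we may therefore take $B=I$ and number its points $x_0,\ldots,x_p$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$. In this section, $C$ denotes positive constants that depend only on $\gamma$ and $\delta$.

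We first compare the Hessians at two arbitrary points.

**Proposition 2.1.** Let $J=[f(x)+f(y)]/2-f((x+y)/2)$. Then

$$e^{-4-8J}H(x)\preceq H(y)\preceq e^{4+8J}H(x).$$

**Proof.** Assume $x\ne y$, and put $q(t)=\|y-x\|_{x+t(y-x)}$. Self-concordance gives $|(1/q)'|\le1$, and Taylor's formula gives

$$2J=\int_0^1\min\{t,1-t\}\,q(t)^2\,dt.$$

Let $t_0>0$ be the largest $t\le1/2$ with $tq(t)\le1/2$. On $[0,t_0]$, we have $1/q(t)\ge1/q(t_0)-t_0\ge t_0$. On $(t_0,1/2]$, we have $q(t)\le2tq(t)^2$. Hence

$$\int_0^{1/2}q\,dt\le1+2\int_0^{1/2}tq^2\,dt.$$

Adding the symmetric estimate on $[1/2,1]$ gives $\int_0^1q\,dt\le2+4J$. By (a), for $v\ne0$, the derivative of $\log\|v\|^2_{x+t(y-x)}$ is at most $2q(t)$ in absolute value. Integration completes the proof. □

In general, $J$ is not controlled by $f(x)-f(y)$. The key fact is that it is so controlled within a period. Define

$$\mu(r)=2\exp(4+8r/\gamma).$$

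**Proposition 2.2.** Let $x_0,\ldots,x_p$ be the points of a period, let $0\le k\le p$, and let $r=f_0-f_k$. Then

$$\mu(r)^{-1}B\preceq H(x_k)\preceq\mu(r)B.\tag{4}$$

**Proof.** The case $k=0$ follows from (2). Let $k\ge1$, take $B=I$, and put $\bar x=(x_0+x_k)/2$. For $j<k$, condition (3) gives $\alpha_j\|g_j\|^2\le r/\gamma$. By convexity and $f_j\ge f_k$,

$$\begin{aligned}\|x_{j+1}-\bar x\|^2-\|x_j-\bar x\|^2&=-2\alpha_jg_j^T(x_j-\bar x)+\alpha_j^2\|g_j\|^2\\&\le\alpha_j\,[-2(f_k-f(\bar x))+r/\gamma].\end{aligned}$$

The left-hand sides sum to zero over $j<k$, because $x_0$ and $x_k$ are equidistant from $\bar x$. The bracket does not depend on $j$, so it is nonnegative. For the pair $x_0,x_k$, we obtain

$$J=r/2+f_k-f(\bar x)\le r/2+r/(2\gamma)\le r/\gamma.$$

Now (4) follows from Proposition 2.1 and (2). □

Thus, a small total decrease certifies that the old matrix is still useful, and this forces further decrease. To make this precise, put

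$$\bar\lambda=\min\{1/20,(1-2\gamma)/5\},\qquad\epsilon_0=\bar\lambda^2/4.$$

**Proposition 2.3.** Let $r=f_0-f_p$ be the decrease over a period. Then:

(i) each line search in the period uses at most $C(1+r)$ function values;

(ii) if $f_p-f^*>\epsilon_0$, then $r\ge C^{-1}\log(p+1)$.

**Proof.** Take $B=I$ and $\mu=\mu(r)$. Since $\mu(\cdot)$ is increasing, $\mu^{-1}I\preceq H(x_k)\preceq\mu I$ throughout the period. Fix $k<p$, and put

$$\nu=\|g_k\|,\qquad\bar\alpha=1/(2\mu\max\{1,\nu\}).$$

For $\alpha\le\bar\alpha$, we have $\alpha\|g_k\|_{x_k}\le1/2$, and (c) gives

$$f(x_k-\alpha g_k)\le f_k-\alpha\nu^2+\alpha^2\mu\nu^2\le f_k-\alpha\nu^2/2.$$

Such an $\alpha$ satisfies (3). Therefore $\alpha_k\ge\delta\bar\alpha$, and

$$f_k-f_{k+1}\ge\gamma\delta\min\{\nu,\nu^2\}/(2\mu).\tag{5}$$

The left-hand side is at most $r$, so $\nu\le\max\{1,2\mu r/(\gamma\delta)\}$. It follows that $\log(1/\bar\alpha)\le C(1+r)$, which proves (i).

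Under the assumption of (ii), inequality (d) gives $\lambda(x_k)^2\ge\epsilon_0$ for all $k<p$. Hence $\nu^2\ge\epsilon_0/\mu$, and $\min\{\nu,\nu^2\}\ge\epsilon_0/\mu$. Summing (5), we get

$$r\ge p\gamma\delta\epsilon_0/(2\mu^2).$$

Thus $p\le Cr\,e^{16r/\gamma}$, and $1+p\le e^{(C+16/\gamma)r}$. This proves (ii). □

We can now state the global estimate.

**Proposition 2.4.** For every $p\ge1$, Algorithm PH has the following properties:

(i) it reaches $f(x_k)-f^*\le\epsilon_0$ within $1+C\Delta/\log(p+1)$ periods;

(ii) if exact Hessians are used in Step 1 and $0<\epsilon\le1/e$, it reaches $f(x_k)-f^*\le\epsilon$ within

$$2+\frac{C\Delta+\log\log(1/\epsilon)}{\log(p+1)}$$

periods;

(iii) its first $h$ periods use at most $Cp(h+\Delta)$ function and gradient evaluations in Step 2.

**Proof.** The decreases over all periods sum to at most $\Delta$. Hence (i) and (iii) follow from Proposition 2.3.

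For (ii), note first that $f(x)-f^*\le\epsilon_0$ implies $\lambda(x)\le\bar\lambda$. Otherwise, by (c), a step of local length $\bar\lambda/2$ along the Newton direction would decrease $f$ by more than $\epsilon_0$.

The rest is the classical local argument. Consider a period with $B=H(x_0)=I$ and $\lambda=\|g_0\|\le\bar\lambda$. By (b),

$$\|H(x)-I\|\le5\lambda\le\min\{1/4,1-2\gamma\}\qquad\text{for }\|x-x_0\|\le2\lambda.$$

If $x_j$ and $x_j-g_j$ lie in this ball, Taylor's formula shows that the unit step satisfies (3) and that $\|g_{j+1}\|\le5\lambda\|g_j\|$. Since $\lambda\sum_j4^{-j}<2\lambda$, induction shows that this holds for the whole period. Consequently,

$$\lambda(x_p)\le(4/3)^{1/2}(5\lambda)^p\lambda,\qquad\text{so that}\qquad6\lambda(x_p)\le(6\lambda)^{p+1}.$$

As $6\bar\lambda<1/e$, the decrement after $i$ such periods is at most $\exp(-(p+1)^i)$. Together with (i) and (d), this proves (ii). □

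Proposition 2.2 also supplies a computable finite-difference increment.

**Proposition 2.5.** In exact arithmetic, every matrix in Step 1 after the first can be obtained from $n$ additional gradients.

**Proof.** Let $x$ be the last point of a period with matrix $B=I$ and decrease $r$. Put $\mu=\mu(r)$ and $\eta=1/(10\sqrt n\,\mu^{5/2})$. Form the matrix with columns $[g(x+\eta e_i)-g(x)]/\eta$, where $e_i$ are the coordinate vectors. By (4) and (b), each column differs from $H(x)e_i$ by at most $(5/2)\eta\mu^{3/2}$. The symmetric part of this matrix is therefore within $1/(4\mu)$ of $H(x)$ in the spectral norm. Since $H(x)\succeq I/\mu$, it satisfies (2). □

The cubic test of Ref. 4 requires a decrease of at least $\gamma\alpha^3\|d_k\|^3$. If the norm is that of $B$, this test can be added to (3) without affecting the results above. Indeed, it follows from (3) when $\alpha^2\nu\le1$, which holds for all the steps that we proved acceptable. With the Euclidean norm, no bound in terms of $\Delta$ is possible: the steps have length at most $(\Delta/\gamma)^{1/3}$, while a rescaling of $x$ makes the distance to be covered arbitrarily large.

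## 3. Construction of the Worst-Case Functions

The functions of this section decrease logarithmically along a sequence of narrowing cones. Passing from one cone to the next requires the approximate solution of a linear system, and the later systems stay invisible until then. In this section, $C$ denotes absolute constants.

Fix integers $m,K\ge1$ and a number $\kappa\ge64$. The data are matrices $A_j\in R^{m\times m}$ and vectors $z_j\in R^m$, $0\le j<K$, such that

$$\|A_j\|\le1/8,\qquad\|A_j^{-1}\|\le\kappa/8,\qquad\|z_j\|\le1/4.\tag{6}$$

For $x=(\xi,y)\in R\times R^m$, define the linear functions

$$w_0=y,\qquad w_{j+1}=A_j(w_j-\kappa^{-j}\xi z_j).$$

We introduce an auxiliary variable $\tau$, restricted by $\tau>0$ and $s=\tau+\xi>0$. For $0\le j\le K$, put

$$\ell_j=\tau+\kappa^{-j}\xi,\qquad t_j=\kappa^{-j}\xi/\tau,\qquad u_j=w_j/\ell_j.$$

Each $\ell_j$ is a convex combination of $\tau$ and $s$. Moreover, $t_j>-1$, $t_{j+1}=t_j/\kappa$, and

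$$(1+t_{j+1})u_{j+1}=A_j[(1+t_j)u_j-t_jz_j].\tag{7}$$

From (6) and (7), we obtain two implications:

$$t_j\le2,\ \|u_j\|\le1\quad\Longrightarrow\quad\|u_{j+1}\|\le\frac{(3+1/2)/8}{1-1/64}<\frac12,\tag{8}$$

$$t_{j+1}\ge1,\ \|u_{j+1}\|\le1\quad\Longrightarrow\quad\|u_j\|\le\frac{\kappa t_{j+1}/4+t_j/4}{1+t_j}<\frac12.\tag{9}$$

Fix a smooth nondecreasing function $\sigma$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put $\sigma_j=\sigma(t_j)$ for $0\le j\le K$, with $\sigma_{-1}=1$ and $\sigma_{K+1}=0$, and define the weights

$$\omega_j=\sigma_{j-1}-\sigma_{j+1},\qquad0\le j\le K.$$

They lie in $[0,1]$ and sum to at most 2. At least one equals 1: take the first $j$ with $t_j<2$, or $j=K$ if there is none.

Finally, let

$$\phi(u)=-\log(1-\|u\|^2),\qquad\psi(v)=v-1-\log v,\qquad S=1+2\kappa^K.$$

On the open convex set

$$\Omega=\{(x,\tau):\ \tau>0,\ s>0,\ \|w_j\|<\ell_j\text{ for }0\le j\le K\},$$

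consider the nonnegative function

$$G(x,\tau)=\sum_{j=0}^K\omega_j\phi(u_j)+M[\psi(\tau)+\psi(s/S)].\tag{10}$$

**Proposition 3.1.** There is an absolute constant $M\ge100$ such that $G$ has a positive-definite Hessian on $\Omega$ and, for all directions $v$,

$$|D^3G[v,v,v]|\le C\,(D^2G[v,v])^{3/2}.\tag{11}$$

The constants do not depend on $m$, $K$, $\kappa$, or the data (6).

**Proof.** Fix a point of $\Omega$ and a line through it, and denote derivatives along the line by primes. Put

$$\theta^2=(\tau'/\tau)^2+(s'/s)^2,\qquad a_j^2=D^2\phi(u_j)[u_j',u_j'],\qquad a^2=\sum_j\omega_ja_j^2,$$

with $\theta,a_j,a\ge0$.

We first estimate the derivatives of $\phi_j=\phi(u_j)$. The ratio $\rho_j=\ell_j'/\ell_j$ satisfies $|\rho_j|\le\theta$. Since $\ell_j$ and $\ell_ju_j$ are affine along the line,

$$u_j''=-2\rho_ju_j',\qquad u_j'''=6\rho_j^2u_j'.$$

The function $\phi$ is the standard self-concordant barrier of the unit ball, and

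$$D^2\phi(u)[v,v]=2\|v\|^2/(1-\|u\|^2)+(D\phi(u)[v])^2.$$

In particular, $\|u_j'\|\le a_j$, and $a_j\le3\|u_j'\|$ when $\|u_j\|\le1/2$. The chain rule gives

$$|\phi_j'|\le a_j,\qquad|\phi_j''-a_j^2|\le2\theta a_j,\qquad|\phi_j'''|\le2(a_j+\theta)^3.\tag{12}$$

Next we consider the weights. The $i$th derivative of $1+t_j=\ell_j/\tau$ is bounded by $C(1+t_j)\theta^i$, for $i=1,2,3$. Hence

$$|\omega_j^{(i)}|\le C\theta^i,\qquad i=1,2,3.\tag{13}$$

At most one index $j$ has $t_j\in[1,2]$. If there is none, every weight is identically 0 or 1 near the point. If there is one, then $\omega_j=1$, and only $\omega_{j-1}$ and $\omega_{j+1}$ can fail to be identically 0 or 1 near the point. Indices outside $\{0,\ldots,K\}$ are ignored here.

In the latter case, (8) and (9) give $\|u_{j\pm1}\|\le1/2$, so that $\phi_{j\pm1}\le1$. Writing $t=t_j$, we have from (7)

$$u_{j+1}=\frac{(1+t)A_ju_j-tA_jz_j}{1+t/\kappa},\qquad u_{j-1}=\frac{(1+t)\kappa^{-1}A_{j-1}^{-1}u_j+tz_{j-1}}{t+1/\kappa}.$$

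Differentiating, and using (6), $t\in[1,2]$, and $|t'|\le C\theta$, we get

$$a_{j\pm1}\le3\|u_{j\pm1}'\|\le C(\|u_j'\|+\theta)\le C(a+\theta).$$

Thus, in both cases, at most four terms of the sum in (10) are present near the point. Each of them has $a_i\le C(a+\theta)$, and those with a varying weight have $\phi_i\le1$. The last term of (10) has second derivative $M\theta^2$ and third derivative at most $2M\theta^3$ in absolute value. By (12), (13), and the Leibniz rule,

$$G''\ge a^2-C\theta(a+\theta)+M\theta^2,\qquad|G'''|\le(C+2M)(a+\theta)^3,$$

where $C$ does not depend on $M$. For a large absolute $M$, we have $G''\ge(a^2+\theta^2)/2$, and (11) follows.

If $G''=0$, then $\theta=a=0$. Hence $\tau'=\xi'=0$, and $w_j'=0$ for an index with $\omega_j=1$. The matrices $A_i$ are invertible, so $y'=0$. This proves positive definiteness. □

Eliminating $\tau$ gives a function that is finite everywhere. We say that a point $x$ *passes level* $j$, where $0\le j<K$, if

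$$\|w_{j+1}(x)\|<2\kappa^{-j-1}\xi.\tag{14}$$

This condition holds whenever $\|w_{j+1}\|<\ell_{j+1}$ and $t_{j+1}\ge1$ for some $\tau>0$. It involves only the pairs $(A_i,z_i)$ with $i\le j$.

**Proposition 3.2.** For an absolute constant $M_1\ge1$, the function

$$f(x)=M_1\min\{G(x,\tau):(x,\tau)\in\Omega\}$$

has the following properties:

(i) $f$ is smooth and self-concordant on $R^{m+1}$;

(ii) $f^*=0$, $f(0)\le CK\log\kappa$, and $H(0)$ does not depend on the data (6);

(iii) if $f(x)\le1$, then $x$ passes every level;

(iv) if $x$ does not pass level $j$, then $f(x)$, $g(x)$, and $H(x)$ are determined by the pairs $(A_i,z_i)$ with $i\le j$. Moreover, $f(x)$ and $g(x)$ depend on $(A_j,z_j)$ only through the value and the gradient of $\|w_{j+1}\|^2$ at $x$.

**Proof.** For each $x$, the admissible values of $\tau$ form an interval $(\tau_0,\infty)$. Clearly, $G\to\infty$ as $\tau\to\infty$. The same is true as $\tau\downarrow\tau_0$ if $\tau$ or $s$ tends to zero. Otherwise, at $\tau_0$ all $\|u_i\|$ are at most 1 and some $\|u_j\|$ equals 1. By (8), either $j=0$ or $t_{j-1}>2$. By (9), either $j=K$ or $t_{j+1}<1$. Thus $\omega_j=1$ near $\tau_0$, and again $G\to\infty$.

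By Proposition 3.1 and the implicit function theorem, there is a unique minimizer $\tau(x)$, and it is smooth. Along a line with direction $v$, put $\tilde v=(v,D\tau(x)[v])$. The derivative $\partial G/\partial\tau$ vanishes at $(x,\tau(x))$ for all $x$, so $D^2G[\tilde v,(0,1)]=0$. Consequently,

$$g=M_1\nabla_xG,\qquad D^2f[v,v]=M_1D^2G[\tilde v,\tilde v],\qquad D^3f[v,v,v]=M_1D^3G[\tilde v,\tilde v,\tilde v].\tag{15}$$

For a large absolute $M_1$, (i) follows from (11).

To prove (ii), take $\tau=1$ and $\xi=2\kappa^K$, and choose $y$ so that $w_K=0$. Then $s=S$ and $\omega_j=0$ for $j<K$, so $G=0$. Also,

$$f(0)\le M_1G(0,1)=M_1M\psi(1/S)\le M_1M\log S.$$

Near every point $(0,\tau)$, the sum in (10) reduces to $\phi(y/s)$, which does not involve the data.

If $f(x)\le1$, then $\psi(\tau)$ and $\psi(s/S)$ are at most $1/100$ at $\tau=\tau(x)$. Hence $\tau\le6/5$ and $s\ge4S/5$, so that

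$$\xi/\tau\ge2S/3-1\ge\kappa^K.$$

All the $t_j$ are then at least 1, which proves (iii).

Finally, suppose that $x$ does not pass level $j$. Consider any $\tau$ with $\tau,s>0$ and $\|w_i\|<\ell_i$ for $i\le j+1$. Then $t_{j+1}<1$. Near $(x,\tau)$, the remaining constraints of $\Omega$ hold by repeated use of (8), and $\omega_i=0$ for $i\ge j+2$. So neither the admissible interval nor the formula for $G$ near it involves the later pairs. Both involve $(A_j,z_j)$ only through $\|w_{j+1}\|^2$. Now (iv) follows from (15). □

## 4. Optimality of Periodic Hessian Evaluation

We consider arbitrary methods that are given $n$, $\Delta$, the point $x_0=0$, and the matrix $H(x_0)$. A first-order call at a point returns $f$ and $g$. A second-order call returns $f$, $g$, and $H$. The points, the types of call, and the output may depend measurably on all previous answers and on a random seed. Arithmetic is exact and free. We denote the numbers of calls of the two types in a run by $N_1$ and $N_2$.

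A method *solves the class* $\mathcal F(n,\Delta)$ if, for every self-concordant $f$ on $R^n$ with $f(0)-f^*\le\Delta$, its output satisfies $f(x)-f^*\le1$ with probability at least $1/2$.

The data (6) will be drawn at random. The following result bounds the chance of passing one level early.

**Proposition 4.1.** For every $m\ge1$, there is $\beta\in(0,1)$, with $\log(1/\beta)\le C\log(m+1)$ for an absolute $C$, that has the following property. Let $X$ be an $m\times(m+1)$ matrix with independent standard normal entries, and let $Q=X^TX$. Choose $\zeta_1,\ldots,\zeta_m$ successively, each $\zeta_i$ being a measurable function of $Q\zeta_1,\ldots,Q\zeta_{i-1}$. Then the event

$$E=\{\zeta_i^TQ\zeta_i<\beta\|\zeta_i\|^2\text{ for some }i\}$$

has probability at most $1/16$.

**Proof.** By orthogonalization, the procedure can be simulated by products $Qv_i$ with adaptively chosen orthonormal vectors $v_1,\ldots,v_m$. The event $E$ is determined by these products.

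More generally, let $X$ have $l\ge m$ rows, so that $Q$ is a Wishart matrix with $l$ degrees of freedom. Put

$$Q_1=Q,\qquad\pi_i=v_i^TQ_iv_i,\qquad Q_{i+1}=Q_i-Q_iv_iv_i^TQ_i/\pi_i.$$

Given the first $i-1$ products, the matrix $Q-Q_i$ is known. The matrix $Q_i$ vanishes on $v_1,\ldots,v_{i-1}$, and on their orthogonal complement it is Wishart with $l-i+1$ degrees of freedom (compare Ref. 13).

To verify this by induction, write $Q_i=Z^TZ$ on that complement, with $Z$ standard normal, in an orthonormal basis beginning with $v_i$. Decompose the other columns of $Z$ along and orthogonally to the first. This gives

$$Q_iv_i=\pi_iv_i+\sqrt{\pi_i}\,b_i,$$

where $\pi_i$ has the law $\chi^2_{l-i+1}$ and $b_i$ is standard normal on $\{v_1,\ldots,v_i\}^\perp$. It also shows that $Q_{i+1}$ has the asserted law, and that $\pi_i$, $b_i$, $Q_{i+1}$ are conditionally independent.

Thus, $l$ affects the observed products only through the laws of the independent pivots $\pi_i$. Let $P$ and $\tilde P$ be the laws of the observations for $l=m$ and $l=m+4$. Dividing the chi-square densities, we obtain

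$$L=\frac{dP}{d\tilde P}=\prod_{i=1}^m\frac{k_i(k_i+2)}{\pi_i^2},\qquad k_i=m-i+1.$$

Hence, under $P$,

$$\mathbb E\,L^{1/8}=\prod_{k=1}^m[k(k+2)]^{1/8}\,\frac{\Gamma(k/2-1/4)}{2^{1/4}\,\Gamma(k/2)}\le(m+1)^{C_0}$$

for an absolute $C_0\ge1$. Indeed, each factor is finite and equals $1+O(1/k)$ by Stirling's formula.

For $l=m+4$, each diagonal entry of $Q^{-1}$ is the reciprocal of a $\chi^2_4$ variable, and so has mean $1/2$. On $E$, we have $\operatorname{tr}Q^{-1}>1/\beta$. Therefore $\tilde P(E)\le\beta(m+1)/2$. For every $\Lambda>0$,

$$P(E)\le P(L>\Lambda)+\Lambda\tilde P(E)\le\Lambda^{-1/8}(m+1)^{C_0}+\Lambda\beta(m+1)/2.$$

It suffices to take $\Lambda=[32(m+1)^{C_0}]^8$ and $\beta=1/[16\Lambda(m+1)]$. □

**Proposition 4.2.** There is an absolute constant $C_1\ge2$ with the following property. Let $m$ be an integer with $1\le m\le n-1$, and let $\Delta\ge C_1\log(m+1)$. Every method that solves $\mathcal F(n,\Delta)$ has a run on this class with

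$$N_2+N_1/m>\Delta/[4C_1\log(m+1)].\tag{16}$$

**Proof.** We may assume $n=m+1$. In higher dimensions, we add to the functions below half the squared norm of the remaining variables.

Let $X=[Y,\ b]$ be as in Proposition 4.1, with $Y$ square, and put $T=4m^2$. By Markov's inequality,

$$P(\|X\|>T)\le m(m+1)/T^2\le1/8.$$

The norm of each row of $Y^{-1}$ is the reciprocal of the absolute value of a standard normal variable. Hence

$$P(\|Y^{-1}\|>T)\le m^{3/2}/T\le1/4.$$

So the event $\{\|X\|\le T,\ \|Y^{-1}\|\le T\}$ has probability at least $1/2$.

Draw $X_j=[Y_j,\ b_j]$, $0\le j<K$, independently from the law conditioned on this event, and set

$$A_j=Y_j/(8T),\qquad z_j=-Y_j^{-1}b_j/(4T^2),\qquad\kappa=64T^3/\sqrt\beta.$$

Then (6) holds and $\log\kappa\le C\log(m+1)$. By Proposition 3.2, the resulting function satisfies $f(0)-f^*\le C_1K\log(m+1)$ for an absolute $C_1\ge2$. We take $K=\lfloor\Delta/(C_1\log(m+1))\rfloor\ge1$.

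Put $Q^{(j)}=X_j^TX_j$ and

$$\zeta^{(j)}(x)=\big(w_j(x),\ \kappa^{-j}\xi/(4T^2)\big).$$

This linear map is determined by $X_0,\ldots,X_{j-1}$, and $w_{j+1}=X_j\zeta^{(j)}/(8T)$. By (14), if $x$ passes level $j$, then $\zeta=\zeta^{(j)}(x)$ satisfies

$$\zeta^TQ^{(j)}\zeta<(64T^3/\kappa)^2\|\zeta\|^2=\beta\|\zeta\|^2.\tag{17}$$

By contradiction, suppose that (16) fails in every run. Then $N_2+N_1/m\le K/2$ always. Fix the random seed, and list the query points followed by the output. We divide this list into phases $0,\ldots,K-1$. In phase $j$, each point is tested at level $j$ before it is answered.

- If the point passes, the phase ends, and the same point, still unanswered, opens the next phase. We call such a phase *short*.
- Otherwise, the call is answered, or the process stops if the point is the output. The phase ends after a second-order call, or after its $m$th first-order call.

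By Proposition 3.2, the information available when phase $j$ opens depends only on $X_0,\ldots,X_{j-1}$. Condition on these matrices. The phase tests at most $m$ points. By Proposition 3.2(iv), each of them is determined by the products $Q^{(j)}\zeta^{(j)}(x)$ at the preceding points of the phase.

We thus have a procedure of the kind in Proposition 4.1. We complete it by zero vectors after the phase ends, and wherever the rule just described is undefined. Conditioning the law of $X_j$ at most doubles probabilities. By (17), phase $j$ is therefore short with probability at most $1/8$. The expected number of short phases is at most $K/8$.

If the output satisfies $f(x)\le1$, it passes every level, so all $K$ phases end. At most $N_2+N_1/m\le K/2$ of them are not short. By Markov's inequality, the method succeeds with probability at most $1/4$. Averaging over the seed, we find a function in $\mathcal F(n,\Delta)$ on which its success probability is at most $1/4$. This is a contradiction. □

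We now charge 1 for a first-order call and $c\in[1,\infty]$ for a second-order call. The value $c=\infty$ means that second-order calls are unavailable.

**Proposition 4.3.** Let $n\ge2$, $\bar c=\min\{c,n\}$, and $\Delta\ge C_1\log(\bar c+1)$. The least worst-case cost of a method that solves $\mathcal F(n,\Delta)$ is

$$\Theta\!\left(\frac{\bar c\,\Delta}{\log(\bar c+1)}\right),$$

with absolute constants. This order is attained by Algorithm PH with $p=\lceil\sqrt{\bar c}\,\rceil$, $\gamma=1/4$, and $\delta=1/2$, using exact Hessians if $c\le n$ and finite differences otherwise.

**Proof.** Take $m=\min\{\lfloor c\rfloor,n-1\}$, so that $\bar c/2\le m\le\bar c$. The cost of a run is at least $m(N_2+N_1/m)$. The lower bound follows from (16).

For the stated period, $\log(p+1)\ge\frac12\log(\bar c+1)$. By Proposition 2.4, $O(\Delta/\log(\bar c+1))$ periods suffice. The first matrix is given, and each later one costs $\bar c$, by Proposition 2.5 when $c>n$. Step 2 costs $O(\sqrt{\bar c}\,\Delta)$ in total. Since $\log(\bar c+1)\le\sqrt{\bar c}$, the upper bound follows. □

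Proposition 4.2 also shows that the Hessian count in Proposition 2.4(i) is sharp for every period, once $n$ and $\Delta$ are large enough. Let $q\ge1$ and $m=\lceil(8C_1q)^2\rceil$, and assume that $n>m$ and $\Delta\ge C_1\log(m+1)$. If a method solves $\mathcal F(n,\Delta)$ with $N_1\le q\Delta$, then

$$N_1/m\le\Delta/(8C_1\sqrt m)\le\Delta/[8C_1\log(m+1)].$$

By (16), some run has $N_2>\Delta/[8C_1\log(m+1)]$, which is of order $\Delta/\log(q+1)$. By Proposition 2.4(iii), Algorithm PH with exact Hessians is such a method, with $q=O(p)$.

## 5. Conclusions

For self-concordant functions, the factor $\log(p+1)$ known from the local theory of the Shamanskii method also governs its global worst-case behavior. Backtracking with the Armijo rule is enough to obtain it. Under the assumptions of Proposition 4.3, adaptive reevaluation, quasi-Newton updates, acceleration, and randomization can improve the worst-case evaluation cost by at most a constant factor.

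The lower bound concerns guarantees in terms of $n$ and $\Delta$, and the cost of reaching a fixed accuracy. It does not exclude larger savings under further assumptions, such as a moderate level-set diameter, and we make no optimality claim for the term $\log\log(1/\epsilon)$. The constants have not been optimized, and no numerical experiments were performed.
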